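\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\DM}{\Delta_{\mathrm{DM}}}

\title{Learning Stationary Points without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to find a point at which a convex risk on $\bbR^d$ has a subgradient of norm at most $\epsilon$. Foster et al.\ (2019) gave a bound that grows with the smoothness of the risk, removed this dependence for $d=1$, and left higher dimensions open. We show that smoothness is unnecessary in every dimension. For arbitrary convex losses with gradient variance $\sigma^2$, $O(d\sigma^2/\epsilon^2)$ samples suffice. For $G$-Lipschitz losses, $O(\sqrt d\,G^2/\epsilon^2+dG/\epsilon)$ samples suffice. Both bounds are optimal in $\epsilon$ for each fixed $d$. When only one point qualifies, so that it must be returned exactly, plain empirical risk minimization finds it from $O((\sigma^2/\epsilon^2)\log(2d))$ samples, and logarithmic growth in $d$ is necessary. The exact recovery analysis adapts a dual descent argument from online allocation with lower and upper cost constraints.
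\end{abstract}

\section{Introduction}

We study a learner who observes $T$ independent convex losses on $\bbR^d$ and must return an \emph{$\epsilon$-stationary point} of their expectation $F$, that is, a point where $F$ has a subgradient of norm at most $\epsilon$. \citet{foster} showed that $O((\sigma^2/\epsilon^2)\log^3(HR/\epsilon))$ samples suffice if $\nabla F$ is $H$-Lipschitz, the gradient noise has variance $\sigma^2$, and a minimizer lies within distance $R$. They removed $H$ for $d=1$ and left open whether smoothness is needed beyond that case. Without it, three obstacles appear: \textit{(i)} there may be a single $\epsilon$-stationary point, so that approaching it is not enough, \textit{(ii)} empirical subdifferentials need not converge uniformly, and \textit{(iii)} the gradient can change on arbitrarily many length scales, so that one cannot spend fresh samples on each scale.

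A small subgradient is often the actual goal of a nonsmooth learning problem. In quantile regression, a subgradient of the risk is a vector of coverage errors. In resource allocation, a subgradient of the dual function is the expected gap between budgets and consumption at a given price vector. In both cases a point can be nearly optimal in value while these errors remain large.

\subsection{Contributions}
\begin{enumerate}
\item We answer the question in every finite dimension. One proximal step from a Gaussian starting point finds an $\epsilon$-stationary point with constant probability from $O(d\sigma^2/\epsilon^2)$ samples. Neither the losses nor the risk need be differentiable.
\item For $G$-Lipschitz losses, the expected norm of the smallest subgradient at the output is $O(Gd^{1/4}/\sqrt T+Gd/T)$. This improves on the $G\sqrt{d/T}$ rate that uniform convergence typically gives when it holds. A dual descent test makes the guarantee hold with high probability.
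\item If the $\epsilon$-stationary point is unique, it is also the unique empirical risk minimizer, with constant probability, after $O((\sigma^2/\epsilon^2)\log(2d))$ samples.
\item We give examples showing that the order $\epsilon^{-2}$ is optimal, and that even in the unique case every learner needs a sample size growing like $\log d$.
\end{enumerate}

\subsection{Related Work}

Our exact recovery result draws on the analysis of dual mirror descent by \citet{lobos}, which builds on \citet{balseiro}. To enforce lower as well as upper bounds on cost, they let the multipliers take either sign. The updates then telescope, and the constraint violation is bounded by the displacement of the multipliers over the step-size, plus the error of a plug-in model. A Slater condition creates a drift that controls the displacement. We read subgradients as costs and stationarity as feasibility. Theorem~\ref{thm:main} has a similar decomposition, and our work there lies in bounding the plug-in error. Theorem~\ref{thm:exact} uses their telescoping and drift arguments directly. We prove all the versions that we need.

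Recursive regularization \citep{allenzhu,foster} and its recent extensions to monotone problems \citep{lee} assume a Lipschitz gradient or operator. For nonsmooth risks, \citet{davis} find a point close to an $\epsilon$-stationary point, which is a weaker goal. Uniform laws for subdifferentials hold under additional structure \citep{ruan} but fail for general convex losses \citep{tian}. Stationarity in stochastic convex problems is also the subject of the recent paper of \citet{areces}. We are not aware of an earlier finite-sample bound for $d\ge2$ that covers all convex Lipschitz losses and all distributions.

Exact recovery of a sharp minimizer by sample averages goes back to \citet{shapiro}. Covering all directions gives a sample size linear in $d$. Without sharpness, empirical risk minimization does need linearly many samples, even for a small excess risk \citep{feldman,carmon}. Our proof builds a dual certificate by shrinking a residual with fresh samples, as in the golfing scheme of \citet{gross}. The contraction is related to the linear convergence of stochastic proximal methods on sharp problems \citep{asi}.

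Finally, our estimator is a form of objective perturbation, whose density was computed for differential privacy by \citet{chaudhuri} and \citet{kifer}. They control a ratio of Jacobians by a smoothness assumption. We control it on average by exchangeability. That stability in total variation implies generalization is well known \citep{bassily}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+:=\max\{a,0\}$, and $\partial$ for the convex subdifferential in $x$. Logarithms are natural. For a convex $C$-Lipschitz function $\ell$ and $s>0$, the Moreau envelope is $\ell_s(x):=\min_y\{\ell(y)+\|x-y\|^2/(2s)\}$, and $\mathrm{prox}_{s\ell}(x)$ is the minimizer. We use the following standard facts. The map $\mathrm{prox}_{s\ell}$ is nonexpansive. The function $\ell_s$ is convex and $C$-Lipschitz, its gradient $(x-\mathrm{prox}_{s\ell}(x))/s$ is Lipschitz, and $0\le\ell-\ell_s\le sC^2/2$.

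\section{Preliminaries and Algorithm}

Let $w^1,w^2,\dots$ be i.i.d.\ from an unknown distribution $\calP$. The loss $f(x;w)$ is real-valued, convex in $x\in\bbR^d$, and integrable in $w$. The learner sees the functions $f(\cdot;w^t)$ in full, and only samples are counted. This is the global oracle model of \citet{foster}, with convex losses as in their upper bound. The risk and the \emph{residual} are
\[
F(x):=\bbE[f(x;w)],\qquad r(x):=\min\{\|v\|:v\in\partial F(x)\}.
\]
Thus $x$ is $\epsilon$-stationary if $r(x)\le\epsilon$. Throughout, $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

\subsection{Noise Model and Selections}

By Fubini's theorem, at Lebesgue-almost every $x$ both $F$ and almost every $f(\cdot;w)$ are differentiable. We therefore make the following assumption throughout.

\begin{assumption}[Bounded Variance]\label{ass:var}
For almost every $x$, $\bbE\|\nabla f(x;w)-\nabla F(x)\|^2\le\sigma^2$.
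\end{assumption}

It holds with $\sigma=G$ if the losses are $G$-Lipschitz. A \emph{selection of $f$ at $x$} is a measurable map $g$ with $g(w)\in\partial f(x;w)$ almost surely. The mean of a selection lies in $\partial F(x)$. Proposition~\ref{pro:sel} gives a converse that preserves the variance bound at kinks.

\begin{proposition}\label{pro:sel}
For every $x$ and $v\in\partial F(x)$ there is a selection $g$ of $f$ at $x$ with $\bbE g=v$ and $\bbE\|g-v\|^2\le\sigma^2$.
\end{proposition}

\subsection{Dual Descent Algorithms}

Certifying that $x$ is stationary is an allocation problem. In each period a set $\partial f(x;w^t)$ of cost vectors arrives, one of them must be chosen, and the total should be zero. Algorithm~\ref{alg:dual} is dual descent for such a problem, with signed multipliers and a quadratic term in the best response.

\begin{algorithm}[ht]
\caption{Dual Descent on Random Cost Sets}\label{alg:dual}
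\begin{algorithmic}
\STATE \textbf{Input:} Compact convex sets $\calK(w)\subset\bbR^d$ and an initial multiplier $\lambda^1\in\bbR^d$.
\FOR{$t=1,\dots,n$}
\STATE 1. Observe $w^t$ and set $c^t\gets\arg\max_{c\in\calK(w^t)}\{\langle\lambda^t,c\rangle-\frac12\|c\|^2\}$.
\STATE 2. Set $\lambda^{t+1}\gets\lambda^t-c^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $c^t$ is the projection of $\lambda^t$ on $\calK(w^t)$, we have
\begin{equation}\label{eq:tel}
\sum_{t=1}^nc^t=\lambda^1-\lambda^{n+1},\qquad \|\lambda^{t+1}\|\le\|\lambda^t-c\|\quad\text{for all }c\in\calK(w^t).
\end{equation}
An argument in the style of \citet{blackwell} shows that the last multiplier measures the residual, with no dependence on $d$.

\begin{proposition}\label{pro:test}
Let the losses be $G$-Lipschitz and fix $x$. Algorithm~\ref{alg:dual} with $\calK(w)=\partial f(x;w)$ and $\lambda^1=0$ satisfies $\bbE\big|\,\|\lambda^{n+1}\|/n-r(x)\big|\le3G/\sqrt n$.
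\end{proposition}

To produce a candidate, Algorithm~\ref{alg:main} lets $x$ itself play the role of the multiplier. It takes one implicit step from a random start, with the empirical risk as the plug-in model. Its first step clips large slopes, and changes a $C$-Lipschitz loss only by a constant.

\begin{algorithm}[ht]
\caption{Implicit Step from a Random Start}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Samples $w^1,\dots,w^T$, clipping level $C$, noise level $\tau$, step-size $\eta$.
\STATE 1. Let $\bar f(x;w):=\inf_y\{f(y;w)+C\|x-y\|\}$. Set $\ell(\cdot;w)\gets\bar f(\cdot;w)-\bar f(0;w)$ if $\bar f(0;w)>-\infty$, and $\ell(\cdot;w)\gets0$ otherwise.
\STATE 2. Draw $x^1\sim N(0,\eta^2\tau^2I)$ independently of the samples.
\STATE \textbf{Output:} $\hat x\gets\arg\min_x\big\{\sum_{t=1}^T\ell(x;w^t)+\frac1{2\eta}\|x-x^1\|^2\big\}$.
\end{algorithmic}
\end{algorithm}

Each $\ell(\cdot;w)$ is convex and $C$-Lipschitz. The counterpart of \eqref{eq:tel} is the optimality condition
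\begin{equation}\label{eq:disp}
(x^1-\hat x)/\eta\in\textstyle\sum_{t=1}^T\partial\ell(\hat x;w^t).
\end{equation}

\section{Residual Bound and Related Results}

\subsection{Residual Bound}

\begin{theorem}\label{thm:main}
Let $\hat x$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] Suppose that the losses are $G$-Lipschitz and $T\ge d$. With $C=G$, $\tau=2G\sqrt T/d^{1/4}$ and any $\eta\ge R/G$,
\[
\bbE[r(\hat x)]\le\frac{6Gd^{1/4}}{\sqrt T}+\frac{3Gd}{T}.
\]
\item[(b)] Suppose only Assumption~\ref{ass:var}, and let $T\ge576d$. With $C=\frac\sigma2\sqrt{T/d}$, $\tau=24C$ and any $\eta\ge R/\sigma$,
\[
\bbE[\min\{r(\hat x),\sigma\}]\le110\,\sigma\sqrt{d/T}.
\]
\end{enumerate}
\end{theorem}

The radius $R$ enters only through the choice of $\eta$, so overestimating it costs no samples. By Markov's inequality, part (b) gives an $\epsilon$-stationary point with probability $0.9$ from $O(d\sigma^2/\epsilon^2)$ samples whenever $\epsilon\le\sigma$. Section~\ref{sec:coin} shows that the order $\epsilon^{-2}$ cannot be improved. Proposition~\ref{pro:test} raises the confidence in part (a).

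\begin{corollary}\label{cor:hp}
For $G$-Lipschitz losses, $\epsilon\le G$ and $\delta\le1/2$, an $\epsilon$-stationary point can be found with probability $1-\delta$ from $O\big((\sqrt d\,G^2/\epsilon^2+dG/\epsilon)\log(1/\delta)\big)$ samples.
\end{corollary}

\subsection{Proof Sketch and Exact Recovery}

By \eqref{eq:disp}, the empirical residual at $\hat x$ is at most a displacement divided by $\eta T$, and monotonicity bounds this displacement. It remains to bound the plug-in error, which we do by comparing the laws of the output with and without one more sample. After smoothing, the ratio of their densities is a Gaussian factor times a ratio of determinants. The determinants cost at most the leverage of the new sample. Leverages sum to at most $d$, however large the Hessians are. For the Gaussian factor, we give the new sample an arbitrary weight $\omega\ge0$. Every weight yields a probability density, and this implies a sub-Gaussian tail bound free of $d$. No estimate depends on the amount of smoothing, so we may let it vanish.

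We now turn to the case singled out by \citet{foster}, in which one specific point must be returned.

\begin{definition}[Sharpness]
The risk is $\epsilon$-sharp if $F(x)\ge F(x^*)+\epsilon\|x-x^*\|$ for all $x$. Equivalently, $\partial F(x^*)$ contains the ball of radius $\epsilon$ about the origin.
\end{definition}

If $x^*$ is the only $\epsilon$-stationary point, then $F$ is $\epsilon$-sharp. Indeed, for any $x$, a minimizer of the coercive function $y\mapsto F(y)+\epsilon\|y-x\|$ is $\epsilon$-stationary and so equals $x^*$. Comparing its value with the value at $y=x$ gives the inequality.

\begin{theorem}\label{thm:exact}
Let $F$ be $\epsilon$-sharp with $\epsilon\le\sigma$, let $T$ be even, and put $\hat F:=\frac1T\sum_{t=1}^Tf(\cdot;w^t)$. Except with probability
\[
\frac{1024\,\sigma^2}{T\epsilon^2}+9d^{5/4}\exp\Big(-\frac{T\epsilon^2}{160\,\sigma^2}\Big),
\]
we have $\hat F(x)\ge\hat F(x^*)+\frac{\epsilon}{64\sqrt d}\|x-x^*\|$ for all $x$. In particular, $x^*$ is then the unique minimizer of $\hat F$. For $G$-Lipschitz losses and $\sigma=G$, the first term can be replaced by $4\exp(-T\epsilon^2/(1024G^2))$.
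\end{theorem}

The point $x^*$ minimizes $\hat F$ exactly when one can choose subgradients at $x^*$, one per sample, that sum to zero. This is feasibility of a hindsight allocation problem whose lower and upper bounds coincide, and sharpness is its Slater condition. \citet{lobos} handle infeasible hindsight problems by changing the benchmark. Theorem~\ref{thm:exact} instead uses the drift of the multipliers to show that infeasibility is rare. The logarithm of $d$ is needed by every learner.

\begin{proposition}\label{pro:lower}
Let $0<\epsilon\le G/2$, $k:=\lfloor G^2/(2\epsilon^2)\rfloor$ and $m:=\lfloor\log d/\log(ek)\rfloor$, and suppose that $1\le T\le(k-1)m$. For every randomized learner there is a problem with $G$-Lipschitz losses and a unique $\epsilon$-stationary point, which the learner returns with probability zero.
\end{proposition}

Two gaps remain. In the unique case with $d\ge ek$, our bounds differ by a factor $O(\log(G/\epsilon))$. In the general case, the dependence on $d$ lies between logarithmic and linear, and we do not determine it.

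\begin{thebibliography}{99}
\bibitem[Allen-Zhu(2018)]{allenzhu} Allen-Zhu, Z. (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}.
\bibitem[Areces et~al.(2026)]{areces} Areces, F., Duchi, J., and Sommers, M. (2026). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.
\bibitem[Asi and Duchi(2019)]{asi} Asi, H. and Duchi, J. (2019). Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM Journal on Optimization}, 29(3).
\bibitem[Balseiro et~al.(2020)]{balseiro} Balseiro, S., Lu, H., and Mirrokni, V. (2020). Dual mirror descent for online allocation problems. In \emph{ICML}.
\bibitem[Bassily et~al.(2016)]{bassily} Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In \emph{STOC}.
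\bibitem[Blackwell(1956)]{blackwell} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1).
\bibitem[Carmon et~al.(2024)]{carmon} Carmon, D., Livni, R., and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. In \emph{AISTATS}.
\bibitem[Chaudhuri et~al.(2011)]{chaudhuri} Chaudhuri, K., Monteleoni, C., and Sarwate, A. (2011). Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12.
\bibitem[Davis and Drusvyatskiy(2018)]{davis} Davis, D. and Drusvyatskiy, D. (2018). Complexity of finding near-stationary points of convex functions stochastically. arXiv preprint.
\bibitem[Feldman(2016)]{feldman} Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}.
\bibitem[Foster et~al.(2019)]{foster} Foster, D.~J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}. arXiv:1902.04686.
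\bibitem[Gross(2011)]{gross} Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 57(3).
\bibitem[Kifer et~al.(2012)]{kifer} Kifer, D., Smith, A., and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. In \emph{COLT}.
\bibitem[Lee and Kim(2026)]{lee} Lee, S. and Kim, D. (2026). Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
\bibitem[Lobos et~al.(2021)]{lobos} Lobos, A., Grigas, P., and Wen, Z. (2021). Joint online learning and decision-making via dual mirror descent. arXiv:2104.09750.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4).
\bibitem[Ruan(2024)]{ruan} Ruan, F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv preprint.
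\bibitem[Shapiro and Homem-de-Mello(2000)]{shapiro} Shapiro, A. and Homem-de-Mello, T. (2000). On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. \emph{SIAM Journal on Optimization}, 11(1).
\bibitem[Tian and Royset(2025)]{tian} Tian, L. and Royset, J.~O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv preprint.
\end{thebibliography}

\section{Additional Theoretical Results and Examples}

\subsection{The Dependence on $\epsilon$}\label{sec:coin}

This is the usual coin-testing example; \citet{foster} give a smooth one. Let $\epsilon\le G/8$, let $w\in\{-1,1\}$ have mean $4\epsilon/G$ or $-4\epsilon/G$, and set
\[
f(x;w)=\tfrac G2\big(wx_1+[\,|x_1|-R\,]_+\big).
\]
In the first case every $\epsilon$-stationary point has $x_1\le-R$, and in the second it has $x_1\ge R$. A learner that succeeds with probability $2/3$ distinguishes the two coins, which takes $\Omega(G^2/\epsilon^2)$ samples.

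\subsection{The Dependence on $d$: Proof of Proposition~\ref{pro:lower}}

\begin{proof}
Let $N=km$ and let $V=\bigwedge^m\bbR^N$ carry its usual inner product. Its dimension is $\binom Nm\le(ek)^m\le d$, so we can write $x=(x',x'')\in V\times\bbR^{d-\dim V}$. For $a\in\bbR^N$, let $\iota_a:V\to\bigwedge^{m-1}\bbR^N$ be contraction with $a$. For a basis vector $e_i$, the quantity $\|\iota_{e_i}h\|^2$ is the sum of $h_S^2$ over the $m$-sets $S$ containing $i$. Hence $\sum_i\|\iota_{e_i}h\|^2=m\|h\|^2$, and by rotation invariance $\iota_a$ has norm at most one for every unit $a$.

Fix $\theta\in V$ with $\|\theta\|\le R$. Let $w=(a,\iota_a\theta)$ with $a$ uniform on the unit sphere, and set
\[
f(x;w)=G\big(\|\iota_ax'-\iota_a\theta\|^2+\|x''\|^2\big)^{1/2}.
\]
This loss is convex and $G$-Lipschitz, and it vanishes at $x^*=(\theta,0)$. The map $a\mapsto\|\iota_ah\|^2$ is a nonnegative quadratic form with trace $m\|h\|^2$. Diagonalizing it and using concavity of the square root gives
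\[
\bbE\|\iota_ah\|\ge\sqrt m\,\|h\|\,\bbE|a_1|\ge\sqrt{2m/(\pi N)}\,\|h\|.
\]
By Jensen's inequality, $F(x)\ge G\sqrt{2/(\pi k)}\,\|x-x^*\|$. This slope exceeds $\epsilon$, so $x^*$ is the only $\epsilon$-stationary point.

Now draw $\theta$ uniformly from the ball of radius $R$. Condition on the sampled vectors $a^1,\dots,a^T$ and on the learner's randomness. Since $T\le N-m$, there are $m$ orthonormal vectors orthogonal to every $a^t$. Their wedge product $h\ne0$ satisfies $\iota_{a^t}h=0$ for all $t$. The learner's output is therefore constant as $\theta$ moves along a line parallel to $h$, and is correct for at most one point of that line. By Fubini's theorem, the probability of success is zero for almost every $\theta$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:sel}}

\begin{proof}
Let $\mathcal S\subset L^2(\calP;\bbR^d)$ be the set of selections at $x$ with variance at most $\sigma^2$. It is convex and closed. It is bounded because its means lie in the compact set $\partial F(x)$. Hence $\mathcal S$ is weakly compact, and its means form a compact convex subset of $\partial F(x)$. It suffices to find, for each unit vector $u$, some $g\in\mathcal S$ with $\langle\bbE g,u\rangle\ge\langle v,u\rangle$ for all $v\in\partial F(x)$.

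Choose points $x_j=x+t_ju_j$ at which the inequality in Assumption~\ref{ass:var} holds, with $t_j\downarrow0$ and $u_j\to u$. The maps $g_j:=\nabla f(x_j;\cdot)$ are bounded in $L^2$, so a subsequence converges weakly to some $g$. By Mazur's lemma, convex combinations of its tails converge to $g$ in $L^2$ and, along a subsequence, almost surely. Upper semicontinuity of the subdifferential gives $\mathrm{dist}(g_j(w),\partial f(x;w))\to0$ almost surely. Thus $g\in\mathcal S$. Finally, monotonicity gives $\langle\bbE g_j,u_j\rangle\ge\langle v,u_j\rangle$, and we pass to the limit.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:test}}

\begin{proof}
Write $r=r(x)$ and $a_t=(\bbE\|\lambda^{t+1}\|^2)^{1/2}$. Take a selection $g$ with $\|\bbE g\|=r$ and use $c=g(w^t)$ in \eqref{eq:tel}. This gives $a_t^2\le a_{t-1}^2+2ra_{t-1}+G^2$, and $a_t\le tr+G\sqrt t$ follows by induction. So $X:=\|\lambda^{n+1}\|/n-r$ satisfies $\bbE X\le G/\sqrt n$.

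The conditional mean of $c^t$ given the past lies in the convex set $\partial F(x)$. By \eqref{eq:tel}, $-\lambda^{n+1}/n$ is therefore an element of $\partial F(x)$ plus an average of martingale differences, whose $L^2$ norm is at most $G/\sqrt n$. Hence $\bbE[-X]_+\le G/\sqrt n$, and $\bbE|X|=\bbE X+2\bbE[-X]_+\le3G/\sqrt n$.
\end{proof}

\subsection{Intermediate Results}

Proposition~\ref{pro:decomp} bounds the displacement and the plug-in error for the clipped losses. Proposition~\ref{pro:clip} relates these losses to the original ones. Proposition~\ref{pro:drift} is the drift bound behind Theorem~\ref{thm:exact}. We write $L:=\bbE[\ell(\cdot;w)]$ and $L_s:=\bbE[\ell_s(\cdot;w)]$, and $r_L$ for the residual of $L$.

\begin{proposition}\label{pro:decomp}
Let $\tau\ge2C$, let $g^*$ be a selection of $\ell$ at $x^*$, and define
\[
\DM:=\frac{\tau\sqrt d+R/\eta}{T}+\|\bbE g^*\|+\sqrt{\frac{\bbE\|g^*\|^2}{T}}.
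\]
\begin{enumerate}
\item[(a)] We have $\bbE[r_L(\hat x)]\le\DM+2Cd/T+6C^2/\tau$.
\item[(b)] Suppose that $\tau=24C$ and
\begin{equation}\label{eq:moment}
\bbE\|\nabla\ell_s(x;w)\|^2\le9\sigma^2+4C\|\nabla L_s(x)\|\qquad\text{for all }x\text{ and }s>0.
\end{equation}
Then $\bbE[r_L(\hat x)]\le2\DM+50Cd/T+9\sigma^2/(4C)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1 to 4 treat the losses $\ell_s$ for a fixed $s>0$. Step 5 lets $s\to0$, and Step 6 bounds the displacement.

\textbf{Step 1.} Densities. Draw one more sample $w^{T+1}$ and write $g_t:=\nabla\ell_s(\cdot;w^t)$. For $\omega\ge0$ define
\[
M_\omega(x):=x/\eta+\sum_{t=1}^Tg_t(x)+\omega g_{T+1}(x).
\]
This map is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection of $\bbR^d$. Let $\gamma$ be the $N(0,\tau^2I)$ density, which is the density of $x^1/\eta$. The points
\[
y:=M_0^{-1}(x^1/\eta),\qquad y^+:=M_1^{-1}(x^1/\eta)
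\]
are the proximal steps for the first $T$ and for all $T+1$ smoothed losses. By the change of variables formula for bi-Lipschitz maps, given the samples, $M_\omega^{-1}(x^1/\eta)$ has density
\[
p_\omega(x)=\gamma(M_\omega(x))\det J_\omega(x),\qquad J_\omega:=I/\eta+\sum_{t=1}^TH_t+\omega H_{T+1}.
\]
Here $H_t$, the derivative of $g_t$, exists and is symmetric positive semidefinite almost everywhere. Put $Y:=-\langle M_0,g_{T+1}\rangle/\tau^2$ and $B:=\|g_{T+1}\|/\tau$, so that $B\le\kappa:=C/\tau\le1/2$. Then
\[
Z_\omega:=\frac{\gamma(M_\omega)}{\gamma(M_0)}=\exp\Big(\omega Y-\frac{\omega^2B^2}{2}\Big),\qquad
Z_\omega\,p_0=\frac{\det J_0}{\det J_\omega}\,p_\omega\le p_\omega .
\]
From now on $Y$, $B$ and $Z_\omega$ are evaluated at $y$, and $Z:=Z_1$. Integrating the last inequality gives
\begin{equation}\label{eq:mass}
\bbE[Z_\omega]\le1\qquad\text{for all }\omega\ge0.
\end{equation}

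\textbf{Step 2.} The determinants. Let $D:=\det J_0/\det J_1$, evaluated at $y^+$. Then $D=\det(I-A)$ with $A=J_1^{-1/2}H_{T+1}J_1^{-1/2}$. Since $0\preceq A\preceq I$, we have $0\le1-D\le\mathrm{tr}A=\mathrm{tr}(J_1^{-1}H_{T+1})$. Both $y^+$ and $J_1$ are symmetric in the $T+1$ samples, and $\sum_{t=1}^{T+1}\mathrm{tr}(J_1^{-1}H_t)\le d$. By exchangeability,
\begin{equation}\label{eq:lev}
0\le1-\bbE Z=\bbE[1-D]\le\beta:=\frac d{T+1}.
\end{equation}

\textbf{Step 3.} Decomposition. Let $u(x):=\nabla L_s(x)/\|\nabla L_s(x)\|$, with $u(x)=0$ where the gradient vanishes. Put $\phi(x):=\langle g_{T+1}(x),u(x)\rangle$, so that $|\phi|\le C$. Since $w^{T+1}$ is independent of $y$,
\[
\rho:=\bbE\|\nabla L_s(y)\|=\bbE[\phi(y)].
\]
Exchangeability and the identity $\sum_{t=1}^{T+1}g_t(y^+)=(x^1-y^+)/\eta$ give
\[
\bbE[\phi(y^+)]\le\Delta_s:=\frac{\bbE\|x^1-y^+\|}{\eta(T+1)}.
\]
By Step 1 and \eqref{eq:lev}, $\bbE[Z\phi(y)]=\bbE[D\phi(y^+)]\le\Delta_s+C\beta$. Therefore
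\begin{equation}\label{eq:split}
\rho\le\Delta_s+C\beta+\bbE[(1-Z)\phi(y)].
\end{equation}

\textbf{Step 4.} The Gaussian factor. For (a), inequality \eqref{eq:mass} gives $\bbE e^{\omega Y}\le e^{\omega^2\kappa^2/2}$ for all $\omega\ge0$. Hence $\bbP(Y>z)\le e^{-z^2/(2\kappa^2)}$ for $z\ge0$. As $Z\le e^Y$,
\[
\bbE[Z-1]_+\le\int_0^\infty e^{z-z^2/(2\kappa^2)}\,dz\le\sqrt{2\pi}\,\kappa\,e^{\kappa^2/2}\le3\kappa.
\]
Thus $\bbE|1-Z|=(1-\bbE Z)+2\bbE[Z-1]_+\le\beta+6\kappa$, and \eqref{eq:split} becomes
\begin{equation}\label{eq:a}
\rho\le\Delta_s+2C\beta+6C^2/\tau.
\end{equation}

For (b), let $\chi:=\bbE(1-Z)^2$ and $\mu:=\bbE\|g_{T+1}(y)\|^2=\tau^2\bbE B^2$. We have $Z^2=Z_2e^{B^2}$, so $\chi$ is finite. Using \eqref{eq:mass} with $\omega=2$, and then $Z^2\le2+2(1-Z)^2$ and $B^2\le1/4$,
\[
\bbE Z^2-1\le\bbE[Z^2(1-e^{-B^2})]\le\bbE[Z^2B^2]\le2\mu/\tau^2+\chi/2.
\]
Since $\chi=(\bbE Z^2-1)+2(1-\bbE Z)$, it follows that $\chi\le4\mu/\tau^2+4\beta$. By Cauchy--Schwarz,
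\[
\bbE[(1-Z)\phi(y)]\le\sqrt{\mu\chi}\le2\mu/\tau+2\sqrt{\mu\beta}\le3\mu/\tau+\tau\beta.
\]
Independence of $w^{T+1}$ and $y$, with \eqref{eq:moment}, gives $\mu\le9\sigma^2+4C\rho$. For $\tau=24C$ this yields $3\mu/\tau\le9\sigma^2/(8C)+\rho/2$. Substituting in \eqref{eq:split},
\begin{equation}\label{eq:b}
\rho\le2\Delta_s+50C\beta+9\sigma^2/(4C).
\end{equation}

\textbf{Step 5.} Removing the smoothing. Let $s\to0$ along a sequence. The proximal objectives are $1/\eta$-strongly convex and converge uniformly. Hence $y\to\hat x$ and $y^+\to\hat x^+$, where $\hat x^+$ is the proximal step for the $T+1$ losses $\ell(\cdot;w^t)$. Also $L_s\to L$ uniformly. Passing to the limit in the gradient inequality for $L_s$ shows that every limit point of the bounded sequence $\nabla L_s(y)$ lies in $\partial L(\hat x)$. So $r_L(\hat x)\le\liminf\|\nabla L_s(y)\|$, and Fatou's lemma gives $\bbE[r_L(\hat x)]\le\liminf\rho$. The integrand in $\Delta_s$ is at most $C$, so
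\[
\Delta_s\to\bbE\|v\|/(T+1),\qquad v:=(x^1-\hat x^+)/\eta.
\]

\textbf{Step 6.} The displacement. Let $S:=\sum_{t=1}^{T+1}g^*(w^t)$ and $a:=(x^1-x^*)/\eta$. The vectors $v$ and $S$ are subgradients of $\sum_{t=1}^{T+1}\ell(\cdot;w^t)$ at $\hat x^+$ and $x^*$, and $\hat x^+-x^*=\eta(a-v)$. Monotonicity gives $\langle v-S,a-v\rangle\ge0$, that is, $\|v-\frac{a+S}2\|\le\frac12\|a-S\|$. Hence $\|v\|\le\|a\|+\|S\|$. Finally,
\[
\bbE\|a\|\le\tau\sqrt d+R/\eta,\qquad\bbE\|S\|\le(T+1)\|\bbE g^*\|+\sqrt{(T+1)\bbE\|g^*\|^2}.
\]
So $\lim\Delta_s\le\DM$, and \eqref{eq:a} and \eqref{eq:b} give the two claims.
\end{proof}

\begin{proposition}\label{pro:clip}
If $C\ge12\sigma$, then the following hold.
\begin{enumerate}
\item[(a)] For all $x$, $\min\{r(x),C/2\}\le r_L(x)+8\sigma^2/C$.
\item[(b)] There is a selection $g^*$ of $\ell$ at $x^*$ with $\|\bbE g^*\|\le8\sigma^2/C$ and $\bbE\|g^*\|^2\le4\sigma^2$.
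\item[(c)] Condition \eqref{eq:moment} is satisfied.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with a construction used in all three parts. Let $v\in\partial F(y)$ with $\|v\|\le C/2$. Take the selection $g$ of Proposition~\ref{pro:sel}, and put $\xi:=g-v$ and $E:=\{\|\xi\|\le C/2\}$. On $E$, the affine function $f(y;w)+\langle g(w),\cdot-y\rangle$ is a $C$-Lipschitz minorant of $f(\cdot;w)$. It is therefore a minorant of $\bar f(\cdot;w)$, while $\bar f\le f$. All three functions agree at $y$, so
\begin{equation}\label{eq:touch}
g(w)\in\partial\ell(y;w)\subseteq\partial f(y;w)\qquad\text{on }E.
\end{equation}
Let $\bar g$ be any selection of $\ell$ at $y$. Off $E$ we have $\|g-\bar g\|\le\|\xi\|+3C/2\le4\|\xi\|\le8\|\xi\|^2/C$. Together with \eqref{eq:touch}, this gives two facts.
\begin{enumerate}
\item[(I)] $g\mathbf 1_E+\bar g\mathbf 1_{E^c}$ is a selection of $\ell$ at $y$, with mean within $8\sigma^2/C$ of $v$.
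\item[(II)] $\bar g\mathbf 1_E+g\mathbf 1_{E^c}$ is a selection of $f$ at $y$, with mean within $8\sigma^2/C$ of $\bbE\bar g$.
\end{enumerate}

(a) Suppose that $r(x)\le C/2$. Take $y=x$, and use Proposition~\ref{pro:sel} for the Lipschitz losses $\ell$ to choose $\bar g$ with $\|\bbE\bar g\|=r_L(x)$. Then (II) gives $r(x)\le r_L(x)+8\sigma^2/C$.

Suppose instead that $r(x)>C/2$. Let $y$ minimize the coercive function $F+\frac C2\|x-\cdot\|$. Then $r(y)\le C/2$, so $y\ne x$, and $v:=\frac C2u\in\partial F(y)$ for $u:=(x-y)/\|x-y\|$. By (I) and monotonicity, every $v'\in\partial L(x)$ satisfies $\langle v',u\rangle\ge C/2-8\sigma^2/C$.

(b) Apply (I) with $y=x^*$ and $v=0$. Off $E$ we have $\|\bar g\|\le C\le2\|g\|$, which gives the second moment bound.

(c) Fix $x$ and $s$, and let $\psi(z):=\max_{\|v\|\le C/2}\{\langle v,z\rangle-\frac s2\|v\|^2\}$. Its gradient is the projection of $z/s$ on the ball of radius $C/2$. Let $y$ minimize the coercive function $F+\psi(x-\cdot)$. Then $v:=\nabla\psi(x-y)$ lies in $\partial F(y)$, and $x=y+(s+t)v$ for some $t\ge0$, with $t=0$ unless $\|v\|=C/2$. Put $x':=y+sv$, so that
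\[
\nabla\ell_s(x';w)-v=\big(y-\mathrm{prox}_{s\ell(\cdot;w)}(y+sv)\big)/s.
\]
On $E$, \eqref{eq:touch} gives $y=\mathrm{prox}_{s\ell(\cdot;w)}(y+sg(w))$, so this vector has norm at most $\|\xi\|$. Off $E$ its norm is at most $3C/2\le3\|\xi\|$. Hence $\bbE\|\nabla\ell_s(x';w)-v\|^2\le9\sigma^2$.

If $t=0$, then $x=x'$ and $\bbE\|\nabla\ell_s(x;w)\|^2\le9\sigma^2+\|\nabla L_s(x)\|^2\le9\sigma^2+C\|\nabla L_s(x)\|$. If $t>0$, monotonicity along $x-x'=tv$ gives
\[
\|\nabla L_s(x)\|\ge\langle\nabla L_s(x'),v/\|v\|\rangle\ge C/2-3\sigma\ge C/4.
\]
In that case $\bbE\|\nabla\ell_s(x;w)\|^2\le C^2\le4C\|\nabla L_s(x)\|$.
\end{proof}

\begin{proposition}\label{pro:drift}
Suppose that $0\in\calK(w)$ almost surely. Suppose also that for every unit vector $u$ there is a measurable $c$ with $c(w)\in\calK(w)$ almost surely, $\bbE c=\epsilon u$ and $\bbE\|c\|^2\le\nu$. Run Algorithm~\ref{alg:dual} from a fixed $\lambda^1$ with $\|\lambda^1\|\le n\epsilon/8$. Then, for every $\zeta>0$,
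\[
\bbP(\|\lambda^{n+1}\|>\zeta)\le\sqrt{\|\lambda^1\|/\zeta}\;\exp\big(-n\epsilon^2/(16\nu)\big).
\]
\end{proposition}

\begin{proof}
Let $b:=\nu/\epsilon$ and $\Psi(a):=\sqrt a\,e^{a/(2b)}$. We claim that
\begin{equation}\label{eq:drift}
\bbE\big[\Psi(\|\lambda^{t+1}\|)\mid\lambda^t\big]\le e^{-\epsilon^2/(8\nu)}\,\Psi(\|\lambda^t\|).
\end{equation}
If $\lambda^t=0$, then $\lambda^{t+1}=0$. Otherwise write $\lambda^t=au$ with $a>0$ and $\|u\|=1$. Take $c=c(w^t)$ for this $u$, and put $\theta:=\min\{1,a/b\}$. Then $\|\lambda^t-\theta c\|^2=a^2(1-X)$, where
\[
X:=2\theta\langle u,c\rangle/a-\theta^2\|c\|^2/a^2.
\]
Both $0$ and $\theta c$ lie in $\calK(w^t)$, so \eqref{eq:tel} gives $\|\lambda^{t+1}\|\le a\sqrt{1-[X]_+}\le a(1-[X]_+/2)$. Set $U:=a[X]_+/(2\theta b)$. Since $a/(\theta b)=\max\{1,a/b\}\le1+a/b$,
\[
\Psi(\|\lambda^{t+1}\|)\le\Psi(a)\exp\big(-\tfrac14(1+a/b)[X]_+\big)\le\Psi(a)\,e^{-U/2}.
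\]
From $\theta/a\le\epsilon/\nu$ we get $\bbE X\ge\theta\epsilon/a$, and so $\bbE U\ge\epsilon^2/(2\nu)$. Also $0\le U\le\|c\|/b$, so $\bbE U^2\le\epsilon^2/\nu$. Therefore
\[
\bbE e^{-U/2}\le1-\tfrac12\bbE U+\tfrac18\bbE U^2\le1-\epsilon^2/(8\nu),
\]
which proves \eqref{eq:drift}. Iterate it and apply Markov's inequality, using $\Psi(\zeta)\ge\sqrt\zeta$ and $\|\lambda^1\|/(2b)\le n\epsilon^2/(16\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Here $\ell$ and $f$ have the same subgradients, so $r_L=r$. Proposition~\ref{pro:sel} gives a selection $g^*$ at $x^*$ with mean zero, and $\|g^*\|\le G$. By Proposition~\ref{pro:decomp}(a),
\[
\bbE[r(\hat x)]\le\frac{2Gd^{1/4}}{\sqrt T}+\frac GT+\frac G{\sqrt T}+\frac{2Gd}T+\frac{3Gd^{1/4}}{\sqrt T}\le\frac{6Gd^{1/4}}{\sqrt T}+\frac{3Gd}T.
\]

(b) The condition $T\ge576d$ gives $C\ge12\sigma$. With the selection of Proposition~\ref{pro:clip}(b),
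\[
\DM\le\frac{24C\sqrt d}T+\frac\sigma T+\frac{8\sigma^2}C+\frac{2\sigma}{\sqrt T}.
\]
Proposition~\ref{pro:clip}(c) allows us to use Proposition~\ref{pro:decomp}(b). Combining it with Proposition~\ref{pro:clip}(a) and $\sigma\le C/2$,
\[
\bbE[\min\{r(\hat x),\sigma\}]\le\frac{98Cd}T+\frac{27\sigma^2}C+\frac{6\sigma}{\sqrt T}\le(49+54+6)\,\sigma\sqrt{d/T}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hp}}

\begin{proof}
Run Algorithm~\ref{alg:main} on $j=\lceil\log_2(2/\delta)\rceil$ independent samples, each large enough that $\bbE[r(\hat x)]\le\epsilon/4$. With probability at least $1-\delta/2$, some output has residual at most $\epsilon/2$. By Proposition~\ref{pro:test}, a fresh batch of $\lceil(48G/\epsilon)^2\rceil$ samples estimates the residual of a given output to within $\epsilon/4$ with probability at least $3/4$. Take medians over $O(\log(j/\delta))$ batches, using the same batches for all outputs. All $j$ estimates are then accurate to $\epsilon/4$ with probability at least $1-\delta/2$. The output with the smallest estimate has residual at most $\epsilon$.
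\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Proposition~\ref{pro:sel} gives a selection $g^0$ at $x^*$ with mean zero and variance at most $\sigma^2$. Put $\calK(w):=\partial f(x^*;w)-g^0(w)$, which contains the origin. By sharpness, for each unit $u$ there is a selection $g^u$ at $x^*$ with mean $\epsilon u$ and variance at most $\sigma^2$. Then $c:=g^u-g^0$ has mean $\epsilon u$ and second moment at most $\epsilon^2+4\sigma^2$. So Proposition~\ref{pro:drift} applies with $\nu=5\sigma^2$.

Split the sample into two halves of size $n=T/2$, and let $S_1$ and $S_2$ be the sums of $g^0(w^t)$ over them. Put $a:=n\epsilon/16$ and $\zeta:=a/(4\sqrt d)$. We use each half to cancel the sum of the other. Run Algorithm~\ref{alg:dual}
\begin{itemize}
\item on the second half from $-S_1$, with final multiplier $\lambda_0$, and
\item on the first half from $\xi-S_2$, with final multiplier $\lambda_\xi$, for each of the $2d$ vectors $\xi=\pm ae_i$.
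\end{itemize}
Fix $\xi$, and let $c^1,\dots,c^T$ be the costs chosen in its run and in the run on the second half. By \eqref{eq:tel},
\[
\sum_{t=1}^T\big(g^0(w^t)+c^t\big)=S_1+S_2+(\xi-S_2-\lambda_\xi)+(-S_1-\lambda_0)=\xi-\lambda_\xi-\lambda_0.
\]
The left side is a subgradient of $T\hat F$ at $x^*$. Suppose that all $2d+1$ final multipliers have norm at most $\zeta$. Given $x$, choose $\xi$ with $\langle\xi,x-x^*\rangle\ge a\|x-x^*\|/\sqrt d$. Then
\[
\hat F(x)-\hat F(x^*)\ge\frac1T\Big(\frac a{\sqrt d}-2\zeta\Big)\|x-x^*\|=\frac\epsilon{64\sqrt d}\|x-x^*\|.
\]

It remains to bound the probability that some final multiplier is larger. Each starting point is independent of the half on which it is run, so we may condition on it. If $\|S_1\|,\|S_2\|\le a$, every starting point has norm at most $2a=n\epsilon/8$. By Proposition~\ref{pro:drift} and a union bound, the failure probability is at most
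\[
2\,\bbP(\|S_1\|>a)+(2d+1)\sqrt{8\sqrt d}\;\exp\Big(-\frac{n\epsilon^2}{80\sigma^2}\Big).
\]
The second term is at most $9d^{5/4}\exp(-T\epsilon^2/(160\sigma^2))$. By Chebyshev's inequality, the first is at most $2n\sigma^2/a^2=1024\sigma^2/(T\epsilon^2)$.

For Lipschitz losses we use the inequality of \citet[Theorem 3.5]{pinelis}: a sum $S$ of $n$ independent mean-zero vectors in a Hilbert space, each of norm at most $G$, satisfies $\bbP(\|S\|\ge a)\le2\exp(-a^2/(2nG^2))$. The first term is then at most $4\exp(-T\epsilon^2/(1024G^2))$.
\end{proof}

\end{document}
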